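# Channels versus Layers: A Sharp Hierarchy for the Flow-induced Function Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** E, Ma and Wu introduced the flow-induced norm as a complexity measure for infinitely deep residual networks. We study how it depends on the number $k$ of *channels*, the coordinates that the flow is allowed to move. With constants independent of the input dimension, networks with $L$ hidden layers and unlimited width embed into flows with $k$ channels if and only if $k\ge L$. Uniformly in the dimension, the flow-induced norm with $k$ channels is never equivalent to a true norm. When flows with $k$ channels and norm $Q\ge2$ approximate arbitrary ReLU networks of unit path norm, the worst-case error lies between $k^{-1}e^{-C\sqrt{\log Q}}$ and $40/k$. Hence, under any polynomial bound on the norm, $\varepsilon^{-1+o(1)}$ channels are necessary and sufficient for accuracy $\varepsilon$. The lower bounds allow arbitrary depth and give a superpolynomial separation in sample complexity.

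## 1 Introduction

In high dimension, the functions that a neural network model handles well are usually described by a norm rather than by a parameter count. For deep ReLU networks there are two standard ways to obtain such a norm. One can fix the number $L$ of hidden layers and let the width grow. This gives the Barron space for $L=1$ and the multi-layer spaces of [6, 12] in general. One can also fix the size of the state and let the depth grow. This gives the flow-induced spaces of E, Ma and Wu [5].

In [5], a flow represents a Barron function by storing the input and moving one extra coordinate. A second extra coordinate is used for the composition of two Barron functions. The role of the size of the state is not examined further, and the question of whether the flow-induced norm is a norm is set aside.

There are good reasons to expect that a few moving coordinates are enough for everything. Narrow networks are universal approximators [8]. They simulate wide networks with polynomial overhead in the number of parameters [17]. A constant number of registers evaluates any formula in polynomially many steps [1, 3].

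We show that this expectation fails when complexity is measured by the flow-induced norm. Call a coordinate that moves a *channel*.

1. **Each hidden layer costs exactly one channel.** The space of networks with $L$ hidden layers embeds into the flows with $k$ channels, with a constant independent of the dimension, if and only if $k\ge L$ (Proposition 2 and Theorem 5).
2. **Missing channels cost a superpolynomial norm.** Every ReLU network of unit path norm is approximated within $40/k$ by flows with $k$ channels and unit norm. Raising the norm to $Q$ cannot improve the worst-case error by more than a factor $e^{O(\sqrt{\log Q})}$ (Theorems 3 and 6).
3. **The loss is also statistical.** An explicit target can be learned from $\mathrm{poly}(k)$ samples with $k^{1+\delta}$ layers, while norm-regularized networks with $k$ channels need $k^{\Omega(\log k)}$ samples, whatever their depth (Corollary 8).

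The lower bounds concern the regime in which the input dimension is much larger than the number of channels. Some restriction of this kind is unavoidable. If the flow may overwrite all of its $d$ inputs, its unit ball is within $O(d^{-1/2})$ of the unit ball of all ReLU networks (Corollary 4).

The closest earlier results separate one hidden layer from two in terms of norm [13, 14, 18]. A hierarchy over all depths in terms of size is given in [16]. In those results the weaker model has bounded depth. Here it has unlimited depth and unlimited block width, and it includes every network with $k$ hidden layers.

The intuition that a tree of height $L$ needs about $L$ registers comes from pebbling [15]. Pebbling arguments do not apply directly, because a channel can hold any real combination of intermediate results and can be reused indefinitely. Our proofs use the random path associated with the path norm, as in [2], and the halving algorithm of online learning [10]. The level-by-level scheme is in the spirit of the random restriction method [9]. The passage from norm to sample complexity follows [14].

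Section 2 contains the definitions and the upper bounds. Section 3 contains the lower bounds.

**Notations.** We write $X=[0,1]^d$, $\tilde x=(x^T,1)^T$ and $\sigma(u)=\max\{u,0\}$. The all-one vector is $\mathbf e$, and absolute values of matrices are entrywise. Unless stated otherwise, norms of functions, distances and closures refer to the uniform norm on $X$. The letter $C$ denotes an absolute constant.

## 2 Flows with $k$ channels

Proofs are collected at the end of the section.

### 2.1 Definition of the spaces

Following [5], consider
$$
z(x,0)=(\tilde x,0)\in\mathbb R^D,\qquad \dot z=\mathbb E_{(U,W)\sim\rho_t}U\sigma(Wz),\qquad f(x)=\alpha^Tz(x,1). \tag{1}
$$
The constant coordinate is included, as in the proof of Proposition 9 of [5]. The inner width of $U$ and $W$ is arbitrary, and $t\mapsto\mathbb E_{\rho_t}|U||W|$ is assumed integrable. The cost of the representation is $|\alpha|^TN(1)$, where
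$$
N(0)=\mathbf e,\qquad \dot N=\big(\mathbb E_{\rho_t}|U||W|\big)N .
$$
This cost defines the $\mathcal D_1$ norm, the smallest of the flow-induced norms in [5].

**Definition 1.** A coordinate of (1) is a *channel* if the corresponding row of $U$ is not identically zero. Let $\|f\|_{[k]}$ be the infimum of the cost over all representations of $f$ with at most $k$ channels, for any $D$. Let $\mathcal F_k(Q)$ be the closure of $\{f:\|f\|_{[k]}\le Q\}$.

The lower bounds will be proved for a more flexible model, which also covers recurrent ReLU networks.

**Definition 2.** A *$k$-channel network* is given by
$$
z_0=0\in\mathbb R^k,\quad z_{l+1}=A_lz_l+B_l\tilde x+U_l\sigma(W_lz_l+V_l\tilde x),\quad h(x)=\alpha^Tz_T+c^T\tilde x. \tag{2}
$$
The depth $T$, the block widths and all parameters are arbitrary. Its *path norm* is the output at $x=\mathbf e$ after every parameter is replaced by its absolute value. Let $\mathcal G_k(Q)$ be the closure of the set of these networks with path norm at most $Q$.

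Finally, define the multi-layer balls by
$$
\mathcal W_0=\{c^T\tilde x:\|c\|_1\le1\},\qquad \mathcal W_{L+1}=\operatorname{conv}\{\pm\sigma(g):g\in\mathcal W_L\}.
$$
These sets are convex and symmetric, and they increase with $L$ because $\tilde x\ge0$. The closure of $\mathcal W_1$ is the Barron unit ball. The union $\mathcal W_\infty=\bigcup_L\mathcal W_L$ contains every finite ReLU network of path norm at most one, with or without skip connections.

**Proposition 1.** $\mathcal F_k(Q)\subset\mathcal G_k(Q)\subset Q\,\overline{\mathcal W_\infty}$.

### 2.2 Direct approximation theorems

**Proposition 2.** Let $k\ge1$ and $g\in\mathcal W_k$. Then $g$ and $\sigma(g)$ belong to $\mathcal F_k(1)$.

**Theorem 3.** For every $d$, every $k\ge1$ and every $f\in\mathcal W_\infty$,
$$
\operatorname{dist}(f,\mathcal F_k(1))\le\operatorname{dist}(f,\mathcal W_k)\le\frac{40}{k+1}.
$$

Thus, when all coordinates may move, the flow-induced unit ball is nearly convex in high dimension.

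**Corollary 4.** Fix $D\ge d+1$. The set of functions (1) of cost at most one has Hausdorff distance at most $\min\{40/(D-d),\,41/\sqrt d\}$ from $\mathcal W_\infty$.

### 2.3 Proofs

#### 2.3.1 Proof of Proposition 1

The second inclusion follows by induction over the layers of (2).

For the first, let $a(t)$ be the $\ell_\infty$ operator norm of $\mathbb E_{\rho_t}|U||W|$. The vector fields for $z$ and $N$ are $a(t)$-Lipschitz and vanish at zero, so all trajectories stay in a fixed ball. Divide $[0,1]$ into intervals $I_l$ with $\int_{I_l}a\le\delta$. Freezing the state on $I_l$ causes a local error $O(\delta\int_{I_l}a)$.

Regard $U\sigma(W\cdot)$ as a continuous function on a larger ball. The integral of the pair $(U\sigma(W\cdot),|U||W|)$ against $\rho_t\,dt$ over $I_l$ is a Bochner integral. It is therefore a limit of finite nonnegative combinations of values of the integrand. Stacking the terms of such a combination gives the steps
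$$
z\mapsto z+U_l\sigma(W_lz),\qquad N\mapsto N+|U_l||W_l|N .
$$
By the discrete Gronwall inequality, these schemes approximate $z(\cdot,1)$ and $N(1)$ as closely as desired. Coordinates that are not channels remain equal to zero or to an entry of $\tilde x$. Hence the scheme has the form (2), and its path norm is at most its discrete cost. ∎

#### 2.3.2 Proof of Proposition 2

We maintain numbers $\bar N_i\ge N_i$, initially equal to one, and write $y_i=z_i/\bar N_i$. Since $|z|\le N$, we have $|y_i|\le1$. Reading out $y_i$ costs at most one.

Take a channel $i$, a number $\vartheta\in[0,1)$, and a vector $w$ with $w_i=0$ and $\|w\|_1\le1$. Put $c=\vartheta\bar N_i/(1-\vartheta)$. Run $\dot z_i=\pm c\,\sigma(w^Ty)$ for unit time and add $c$ to $\bar N_i$. This preserves $\bar N\ge N$ and performs the update
$$
y_i\leftarrow(1-\vartheta)y_i\pm\vartheta\,\sigma(w^Ty). \tag{3}
$$

We claim that any $g\in\mathcal W_j$ can be loaded into the $j$-th channel, to any accuracy, by moving only the first $j$ channels, whatever their initial contents. Write $g=\sum_i\pm a_i\sigma(g_i)$ with $a_i>0$, $\sum_ia_i=1$ and $g_i\in\mathcal W_{j-1}$. For each $i$ in turn, load $g_i$ into channel $j-1$, or read it from the input if $j=1$. Then apply (3) to channel $j$. Use $\vartheta$ close to one for $i=1$, and $\vartheta=a_i/(a_1+\dots+a_i)$ afterwards. This proves the claim by induction.

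To obtain $\sigma(g)$, run $\dot z_i=c\,\sigma(z_i)$ on the last channel and multiply $\bar N_i$ by $e^c$. This replaces $y_i$ by $\sigma(y_i)-e^{-c}\sigma(-y_i)$, and we let $c\to\infty$. Each construction has finitely many steps, so time can be rescaled to $[0,1]$ without changing the cost. ∎

#### 2.3.3 Proof of Theorem 3

The idea is to postpone each ReLU for as long as its argument cannot have become very negative.

Absorbing weights by homogeneity, define a *neuron* recursively as a finite expression
$$
h=\sigma(p+v),\qquad p=\sum_{s\in I_+}h_s,\qquad v=c^T\tilde x-\sum_{s\in I_-}h_s,
$$
where the $h_s$ are neurons. Put
$$
m(h)=\|c\|_1+\sum_{s\in I_+\cup I_-}m(h_s),\qquad a(h)=\|c\|_1+\sum_{s\in I_+}a(h_s),\qquad\Phi=2m-a.
$$
Then $0\le h\le a(h)\le m(h)\le\Phi(h)\le2m(h)$. Subscripts $s$ will refer to $h_s$.

*Claim.* For every neuron $h$, integer $n\ge1$ and $\tau\in[n,n+1]$, there is $g\in m(h)\mathcal W_n$ with
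$$
\|g-h\|\le\frac{20\,\Phi(h)}{\tau},\qquad g\ge-10\,\frac{\tau-n}{n}\,m(h). \tag{4}
$$
Every $f\in\mathcal W_\infty$ is a convex combination of functions $\pm h$ with $m(h)\le1$. The theorem therefore follows from the claim with $n=k$ and $\tau=k+1$, together with Proposition 2.

We prove the claim by induction on $n$. First let $\tau=n$. If $n=1$, take $g=0$. Otherwise apply $\sigma$ to the function given by the pair $(n-1,\tau)$. Since $h\ge0$, this does not increase the error.

Now let $\tau>n$ and $m(h)>0$, and use a second induction on the depth of $h$. Call $s\in I_-$ *small* if $a_s\le20m_s/(n+1)$, and *large* otherwise. Set
$$
B=\|c\|_1+\sum_{\rm large}a_s+\sum_{\rm small}m_s,\qquad R=\sum_{\rm large}\Phi_s+\sum_{\rm small}m_s,
$$
so that $\Phi(h)=\sum_{I_+}\Phi_s+R+B$. Let $\vartheta$ be the largest number in $(0,1]$ such that
$$
\tau':=\tau\big(1-\vartheta B/\Phi(h)\big)\ge n.
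$$
Let $g_s$ satisfy (4) for $h_s$ and $\tau'$, and put $v'=c^T\tilde x-\sum_{\rm large}g_s$. For large $s$ we have $g_s\le a_s+40m_s/n\le5a_s$. Therefore
$$
\|v'-v\|\le20R/\tau',\qquad v'\ge-5B.
$$

Since $p\ge0$, we have $h=\sigma(u)$, where
$$
u=\bar p+\vartheta v,\qquad \bar p=\sigma\big(p+(1-\vartheta)v\big).
$$
If $\vartheta=1$, then $\bar p=p$ and we set $p'=\sum_{I_+}g_s$. If $\vartheta<1$, then $\tau'=n$, and we let $p'$ approximate the neuron $\bar p$ by the case already settled. In both cases $\Phi(\bar p)=\sum_{I_+}\Phi_s+(1-\vartheta)(R+B)$. So $g=p'+\vartheta v'$ belongs to $m(h)\mathcal W_n$ and satisfies
$$
\|g-u\|\le\frac{20}{\tau'}\big(\Phi(h)-\vartheta B\big)=\frac{20\,\Phi(h)}{\tau}.
$$
Moreover $\vartheta B=\Phi(h)(\tau-\tau')/\tau\le2m(h)(\tau-\tau')/n$. Hence
$$
g\ge-10\,\frac{\tau'-n}{n}\,m(h)-5\vartheta B\ge-10\,\frac{\tau-n}{n}\,m(h).
$$

Where $u\ge0$ we have $h=u$, and (4) holds. Where $u<0$ we have $h=0$ and $g\le20\Phi(h)/\tau$, while $g\ge-10m(h)/n\ge-20\Phi(h)/\tau$. So (4) holds there too. ∎

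#### 2.3.4 Proof of Corollary 4

By Proposition 1, the set lies in $\overline{\mathcal W_\infty}$. The first bound is trivial for $D=d+1$. Otherwise it follows from Theorem 3 and the construction in Proposition 2, with the $D-d-1$ spare coordinates as channels.

For the second bound, let $k=\lfloor\sqrt d\rfloor$. Set to zero the $k$ inputs that contribute least to the path norm of $f\in\mathcal W_\infty$. This changes $f$ by at most $k/d$. These coordinates can now serve as channels, because the initial contents of a channel do not matter. The total error is at most $k/d+40/(k+1)\le41/\sqrt d$. ∎

## 3 Lower bounds for the number of channels

We now show that Proposition 2 and Theorem 3 are sharp. The proofs are again placed at the end.

### 3.1 The exact threshold

**Theorem 5.** For every $k\ge1$ and $Q\ge1$, there are a dimension $d$ and a function
$$
f\in\mathcal W_{k+1}\cap\operatorname{conv}\mathcal F_k(1)\quad\text{with}\quad f\notin\mathcal G_k(Q).
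$$

Together with Propositions 1 and 2, this has three consequences, each for constants independent of $d$.

- The inclusion $\mathcal W_L\subset\mathcal F_k(Q)$ holds for some $Q$ if and only if $k\ge L$.
- The inclusion $\mathcal F_{k+1}(1)\subset\mathcal F_k(Q)$ holds for no $Q$.
- The quantity $\|\cdot\|_{[k]}$ is not equivalent to any norm.

### 3.2 A superpolynomial lower bound

The hard function is explicit. It has *data* inputs $x_v$, $v\in\{0,1\}^{2L}$, and *switch* inputs $\xi_1,\dots,\xi_L$, so that $d=4^L+L$. Put $g_v=x_v$ for words of length $2L$. For a word $v$ of length $2l-2$, put
$$
g_v=\tfrac14\,\sigma\big(g_{v00}+g_{v11}-\xi_l/L\big)+\tfrac14\,\sigma\big(g_{v01}+g_{v10}-\xi_l/L\big). \tag{5}
$$
Each level adds $1/(2L)$ to the path norm. Hence $f_L:=g_\emptyset/2$ lies in $\mathcal W_L\subset\mathcal F_L(1)$.

**Theorem 6.** For integers $k\ge1$ and $r\ge4$, let
$$
R=2^{r+1}(2k+3)(6r^2+5),\qquad L=rR,\qquad\Gamma=\frac{4^{-r}}{2L},\qquad Q_r=\frac{2^{r^2-2r}}{20}.
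$$
There is a probability measure $\mu$ on $X$ under which $f_L$ takes the values $0$ and $\Gamma$ with equal probability, and such that
$$
\|f_L-h\|_{L^1(\mu)}\ge\Gamma/4\qquad\text{for all }h\in\mathcal G_k(Q_r).
$$

For example, fix $\delta>0$ and take $r=\lceil\delta\log_2k\rceil$. Then $f_L$ lies in the unit ball for $k^{1+\delta+o(1)}$ channels. With $k$ channels, inverse polynomial accuracy requires norm $k^{(\delta^2-o(1))\log_2k}$.

For a given $Q\ge2$, the choice $r=\lceil\sqrt{\log_2Q}\,\rceil+4$ gives $Q_r\ge Q$ and $\Gamma/4\ge k^{-1}e^{-Cr}$. Combining this with Theorem 3 yields the following estimate.

**Corollary 7.** For all $k\ge1$ and $Q\ge2$,
$$
\frac{e^{-C\sqrt{\log Q}}}{k}\ \le\ \sup_d\ \sup_{f\in\mathcal W_\infty}\operatorname{dist}(f,\mathcal F_k(Q))\ \le\ \frac{40}{k}.
$$

So the number of channels needed for accuracy $\varepsilon$ is $\Theta(1/\varepsilon)$ when $Q$ is fixed. It is still $\varepsilon^{-1+o(1)}$ when $Q$ is any fixed power of $1/\varepsilon$.

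### 3.3 Consequences for the estimation error

**Corollary 8.** In the setting of Theorem 6, draw $n\le Q_r$ independent samples $x^{(i)}$ from $\mu$. With probability at least $1-e^{-R}$, the following holds for every $\lambda_0>0$. If a $k$-channel network $\hat h$ minimizes
$$
\frac1n\sum_{i=1}^n\big(h(x^{(i)})-f_L(x^{(i)})\big)^2+\lambda_0\cdot(\text{path norm of }h)
$$
among $k$-channel networks, up to a factor two, then $\|\hat h-f_L\|_{L^1(\mu)}\ge\Gamma/4$.

In contrast, the Rademacher complexity of $\mathcal W_L$ is at most $C\sqrt{(L+\log d)/n}$ [7, Theorem 2], and here $\log d=O(L)$. Thus $CL^316^r$ samples suffice for an interpolant in $\mathcal W_L$ to have expected $L^1(\mu)$ error at most $\Gamma/100$. For $r=\lceil\delta\log_2k\rceil$, this number is polynomial in $k$, while $Q_r$ is superpolynomial.

### 3.4 Proofs

#### 3.4.1 Skeletons and random paths

Fix a finite set of variables with values in $[0,1]$. A *skeleton* is a finite ordered list of nodes, the last of which is the output. A node $t$ is either a *leaf*, whose value $h_t$ is the variable labelling it, or a *gate*:
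$$
h_t=\phi_t(u_t),\qquad u_t=b_t+\sum_{s<t}A_{ts}h_s,\qquad\phi_t\in\{\mathrm{id},\sigma\}.
$$
A variable may label many leaves. The biases $b=(b_t)$ are arbitrary and are not part of the skeleton. The *memory* at time $\tau$ is
$$
M_\tau=\{\tau\}\cup\{s<\tau:A_{ts}\ne0\text{ for some }t>\tau\}.
$$
The *width* is $\max_\tau|M_\tau|$. It does not increase if we stop at an earlier node, or if we fix some variables and absorb them into the biases.

A $k$-channel network has a skeleton of width at most $2k+2$. To see this, evaluate the neurons of each block one at a time and form all sums term by term. It is enough to store the old state, the $k$ partial sums of the new state, the current neuron or its partial sum, and one leaf.

For a set $E$ of variables, define the *mass* $m_t(E)$ as follows. For a leaf, it is $1$ if the label lies in $E$ and $0$ otherwise. For a gate, it is $\sum_s|A_{ts}|m_s(E)$. Changing the variables in $E$ changes $h_t$ by at most $m_t(E)$.

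Let $m_t$ be the mass of all variables, and let $\nu_t(E)=m_t(E)/m_t$. Nodes of mass zero are constant and can be ignored. For the output we write $h$ and $m$. The mass $m$ is at most the path norm.

The *random path* starts at the output. It moves from a gate $t$ to $s$ with probability $|A_{ts}|m_s/m_t$, and it stops at a leaf. If it is started at $t$, the label of its leaf has law $\nu_t$. The law of the path does not depend on the biases.

#### 3.4.2 The averaging lemma

Fix $\gamma\in(0,1]$ and partition the variables into *blocks*. Say that a node $t$ *sees* the block $v$ if $\nu_t(v)\ge\gamma$. Let $v^*$ be the block in which the random path ends, and let $t^*$ be the first node on the path that sees $v^*$. This node exists because the leaf sees $v^*$.

The next lemma says that the nodes preceding $t^*$ on the path contribute almost nothing to distinguishing two product measures, however many of them there are.

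**Lemma 1.** Let $\mu^\pm=\bigotimes_v\mu_v^\pm$ be product probability measures over the blocks. Put
$$
\beta_t(v)=\sup\Big|\int h_t\,d(\mu_v^+-\mu_v^-)\Big|,
$$
where the supremum is over the values of all other blocks. Then
$$
\Big|\int h\,d(\mu^+-\mu^-)\Big|\le m\Big(2\gamma^{1/3}+\mathbb E\,\frac{\beta_{t^*}(v^*)}{m_{t^*}(v^*)}\Big).
$$

*Proof.* Let $\eta=\gamma^{1/3}$, and let $J_t$ be the set of blocks seen by $t$. For a set $J$ of blocks, fix their values and integrate the other blocks against $\mu^\pm$. Denote these expectations by $\mathbb E_\pm$. Let $\Delta_t(J)$ be the supremum of $|\mathbb E_+h_t-\mathbb E_-h_t|$ over the fixed values. Changing the law of one block at a time gives
$$
\Delta_t(J)\le\Delta_t(J\cup J_t)+\sum_{v\in J_t\setminus J}\beta_t(v). \tag{6}
$$

Let $o_t=\max h_t-\min h_t\le m_t$, with extrema over the whole cube. For a gate, put $\omega_t=\sum_s|A_{ts}|o_s-o_t\ge0$. We claim that if $J\supset J_t$, then
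$$
\Delta_t(J)\le\max\Big\{\eta m_t,\ \sum_s|A_{ts}|\Delta_s(J)+\eta\,\omega_t\Big\}. \tag{7}
$$
This is clear if the gate is linear or if $u_t$ does not change sign on the cube. Otherwise
$$
0\le h_t-u_t\le-\min u_t=(\max u_t-\min u_t)-o_t\le\omega_t,
$$
and $h_t=u_t$ unless $h_t=0$.

By symmetry, assume $\mathbb E_+h_t\ge\mathbb E_-h_t\ge0$. If $\mathbb E_+h_t\le\eta m_t$, the first bound in (7) holds. Suppose instead that $\mathbb E_+h_t>\eta m_t$. The Efron–Stein inequality [4] bounds the variance of a function of independent blocks by the sum of the squares of its largest single-block changes. Thus
$$
\operatorname{Var}_+h_t\le\sum_{v\notin J}m_t(v)^2\le\gamma m_t^2.
$$
Chebyshev's inequality gives $\mathbb P_+(h_t=0)\le\gamma/\eta^2=\eta$. Hence $\mathbb E_+h_t\le\mathbb E_+u_t+\eta\omega_t$, while $\mathbb E_-h_t\ge\mathbb E_-u_t$. This proves (7).

For the path started at $t$, define
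$$
B_t(J)=m_t\,\mathbb E\Big[1_{\{v^*\notin J\}}\frac{\beta_{t^*}(v^*)}{m_{t^*}(v^*)}\Big].
$$
Separating the cases $v^*\in J_t$ and $v^*\notin J_t$ gives
$$
B_t(J)=\sum_{v\in J_t\setminus J}\beta_t(v)+\sum_s|A_{ts}|B_s(J\cup J_t),
$$
where the last sum is empty at a leaf. At a leaf we also have $\Delta_t(J\cup J_t)=0$. At a gate,
$$
\sum_s|A_{ts}|(2m_s-o_s)+\omega_t=2m_t-o_t\ge m_t.
$$
Induction on $t$, using (6) and (7), now yields
$$
\Delta_t(J)\le\eta(2m_t-o_t)+B_t(J)\qquad\text{for all }J.
$$
Apply this at the output with $J=\emptyset$. ∎

#### 3.4.3 The counting lemma

Suppose that the variables are indexed by binary words of a common length, at least $n$. Identify a word with the set of variables whose index begins with it. Let $\theta$ be the label at the end of the random path, with prefixes $\theta_{<j}$ and $\theta_{\le j}$. For $1\le j\le n$, let $t_j$ be the first node on the path with $\nu_{t_j}(\theta_{<j})\ge\gamma$, and put
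$$
e_j=\min_{i\in\{0,1\}}\frac{\nu_{t_j}(\theta_{<j}\,i)}{\nu_{t_j}(\theta_{<j})}.
$$
The number $e_j$ is large when $t_j$ combines the two halves of $\theta_{<j}$ in a balanced way. Limited memory allows this for only a few values of $j$.

**Lemma 2.** If the skeleton has width at most $w$, then
$$
\sum_{j=1}^n\mathbb E\,e_j\le2(w+1)\big(5+2\log_2(1/\gamma)\big).
$$

*Proof.* Let $\mathcal H_j$ be generated by $\theta_{<j}$ and the path up to $t_j$. The node $t_{j+1}$ does not precede $t_j$ on the path, so these $\sigma$-algebras increase. For each fixed prefix, the first visit to a node that sees it is a stopping time. Therefore, given $\mathcal H_j$, the rest of the path is a random path from $t_j$ conditioned to end in $\theta_{<j}$.

It follows that $e_j$ is the smallest conditional error probability of an $\mathcal H_j$-measurable prediction of the letter $\theta_j$. It suffices to exhibit a predictor that makes few mistakes.

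Put $a=\gamma/4$. The predictor works in epochs, the first of which starts at $j=1$. In an epoch that starts at $j$, it fixes $t=t_j$ and always predicts the continuation with the larger $\nu_t$-mass. The epoch is *completed* at the first $j'\ge j$ with $\nu_t(\theta_{\le j'})<a^2$, and the next epoch starts at $j'+1$. Each mistake at least halves the $\nu_t$-mass of the current prefix. So an epoch contains at most
$$
1+\log_2a^{-2}=5+2\log_2(1/\gamma)
$$
mistakes.

It remains to count the epochs. Let $\tau$ be the position, in the ordering of the skeleton, of the leaf where the path ends. Let $G_j(s)=\mathbb P(\tau\le s\mid\mathcal H_j)$, and call an epoch starting at $j$ *good* if $G_j(\tau)\ge1/2$. This has conditional probability at least $1/2$. Since the event that an epoch starts at $j$ belongs to $\mathcal H_j$, the expected number of epochs is at most twice the expected number of good epochs.

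Fix an outcome and a completed good epoch $[j,j']$ with node $t$. Consider a fresh random path from $t$. It ends at a position at most $\tau$ exactly when it visits a node $s\le\tau$, and the first such node lies in $M_\tau$. Let $\pi_s$ be the probability that this first node is $s$. Then $\sum_s\pi_s\le1$, and
$$
\sum_s\pi_s\nu_s(\theta_{<j})=\nu_t(\theta_{<j})G_j(\tau)\ge2a,\qquad\sum_s\pi_s\nu_s(\theta_{\le j'})<a^2.
$$
By the first inequality, the nodes with $\nu_s(\theta_{<j})\ge a$ have $\pi$-mass at least $a$. By the second, the nodes with $\nu_s(\theta_{\le j'})\ge a$ have $\pi$-mass less than $a$. Hence some $s\in M_\tau$ satisfies
$$
\nu_s(\theta_{<j})\ge a>\nu_s(\theta_{\le j'}).
$$
For each $s$, the sequence $i\mapsto\nu_s(\theta_{\le i})$ is nonincreasing, so it crosses the level $a$ at most once. Different completed good epochs therefore give different elements of $M_\tau$. There are at most $w$ of them, and at most one epoch is not completed. So the expected number of epochs is at most $2(w+1)$. ∎

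#### 3.4.4 Proof of Theorem 6

**The measure.** Regard words of length $2l$ as the vertices at depth $l$ of a 4-ary tree. Choose $S=\{l_1,\dots,l_r\}$, where the $l_j$ are independent and $l_j$ is uniform in $\{(j-1)R+1,\dots,jR\}$.

Give the root a bit $y$ and propagate it downwards. Suppose a vertex $v$ at depth $l-1$ carries the bit $c$.

- If $l\notin S$, all four children receive $c$.
- If $l\in S$, draw a fresh uniform pair $(c_0,c_1)$ with $c_0\oplus c_1=c$. The child $vii'$ receives $c_i\oplus i'$.

Let $\mu_S^y$ be the law of the bits at depth $L$, and let $\lambda_S=\mu_S^1-\mu_S^0$. Set the data inputs equal to these bits divided by $L$. Set $\xi_{l_j}=4^{j-r}$, and $\xi_l=0$ for $l\notin S$. With $y$ a fair bit, this defines $\mu$.

Suppose that the children of $v$ have values equal to $A$ times their bits. If $l\notin S$, then (5) gives $g_v=Ac$. If $l\in S$ and $\xi_l/L=A$, the first term of (5) equals $A/4$ when $(c_0,c_1)=(1,0)$, the second equals $A/4$ when $(c_0,c_1)=(0,1)$, and they vanish otherwise. So $g_v=Ac/4$. Starting from $A=1/L$ at the bottom, we have $A=4^{j-r}/L$ below level $l_j$, as required. Hence $f_L=\Gamma y$ almost surely.

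**The recursion.** Keep $R$ fixed, and put $w=2k+2$ and $\gamma=2^{-3r^2}$. For $0\le j\le r$, consider the same propagation on a tree of depth $jR$, with $j$ chosen levels. Let $\Lambda_j$ be the least constant such that every skeleton of width at most $w$ on the bits at depth $jR$ satisfies
$$
\mathbb E_S\sup_b\Big|\int h\,d\lambda_S\Big|\le\Lambda_j\,m.
$$
Clearly $\Lambda_0\le1$. We claim that
$$
\Lambda_j\le2\gamma^{1/3}+2^{-r}\Lambda_{j-1}. \tag{8}
$$

Condition on $l_1=l$, and write $S'$ for the remaining levels, shifted by $R$. Take the vertices $v$ at depth $l-1$ as blocks. Each carries the bit $y$, and $\mu_S^y$ is a product measure over them.

Fix such a $v$ and either value of $i\in\{0,1\}$. We may draw $c_{1-i}$ first and then put $c_i=y\oplus c_{1-i}$. Given $c_{1-i}$, the subtrees rooted at the depth-$R$ descendants $u$ of $v$ are independent, and each has law $\mu_{S'}^0$ or $\mu_{S'}^1$. Changing $y$ changes these laws only for those $u$ that begin with $vi$. Changing them one at a time gives
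$$
\beta_t(v)\le\sum_{u\text{ begins with }vi}\ \sup\Big|\int h_t\,d\lambda_{S'}(x^u)\Big|.
$$
Here $x^u$ denotes the variables below $u$, and the supremum is over all other variables.

Absorb those other variables into the biases. Then $h_t$ is computed by a skeleton of width at most $w$ and mass $m_t(u)$, which does not depend on $S'$. Since $i$ was arbitrary,
$$
\mathbb E_{S'}\sup_b\beta_t(v)\le\Lambda_{j-1}\min\{m_t(v0),m_t(v1)\}.
$$

The random path does not depend on $b$ or $S'$, and for these blocks $t^*=t_{2l-1}$. Lemma 1 therefore gives
$$
\mathbb E_{S'}\sup_b\Big|\int h\,d\lambda_S\Big|\le m\big(2\gamma^{1/3}+\Lambda_{j-1}\mathbb E\,e_{2l-1}\big).
$$
By Lemma 2, the average of $\mathbb E\,e_{2l-1}$ over $1\le l\le R$ is at most $2(2k+3)(5+6r^2)/R=2^{-r}$. This proves (8). Iterating it,
$$
\Lambda_r\le2^{-r^2}+\frac{2\cdot2^{-r^2}}{1-2^{-r}}\le5\cdot2^{-r^2}.
$$

**Conclusion.** Let $h$ be a $k$-channel network of path norm at most $Q_r$. The switch inputs affect only its biases. As a function of the bits, it has a skeleton of width at most $w$ and mass at most $Q_r/L$. Hence
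$$
\mathbb E_\mu[h\mid y=1]-\mathbb E_\mu[h\mid y=0]\le5\cdot2^{-r^2}Q_r/L=\Gamma/2.
$$
For $f_L$ the same difference equals $\Gamma$. Thus $2\|f_L-h\|_{L^1(\mu)}\ge\Gamma/2$. The bound passes to uniform limits. ∎

#### 3.4.5 Proof of Corollary 8

Let $s^{(i)}=2Lx^{(i)}-\mathbf e$, where only the data coordinates are used. Its entries are $\pm1$.

For $j\ne i$, condition on sample $i$. In sample $j$, condition also on $S$ and on all bits down to depth $l_r-1$. Complementing $(c_0,c_1)$ at a vertex of that depth negates all signs below it. So $4^{-L}\langle s^{(i)},s^{(j)}\rangle$ is an average of at least $4^R$ independent symmetric variables in $[-1,1]$. By Hoeffding's inequality and a union bound, all these averages are at most $1/2$, except with probability
$$
n^2\exp(-4^R/8)\le e^{-R}.
$$

Outside this exceptional event, the one-channel network
$$
4^{-r}\sum_{i:\,f_L(x^{(i)})=\Gamma}\sigma\Big(4^{-L}\big\langle s^{(i)},\,2x-\mathbf e/L\big\rangle-\frac1{2L}\Big)
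$$
interpolates the data. Its path norm is at most $4^{1-r}n\le n/2$. The infimum of the objective is therefore at most $\lambda_0n/2$, and $\hat h$ has path norm at most $n\le Q_r$. Theorem 6 applies. ∎

#### 3.4.6 Proof of Theorem 5

Here the channels must be counted exactly, so we use (2) directly. The nodes are now the leaves, the neurons, the coordinates of the $z_l$, and the output.

For $k\ge0$, let $\mathcal C_k$ consist of the networks $\phi(\alpha^Tz_T+c^T\tilde x)$, where $\phi\in\{\mathrm{id},\sigma\}$ and $z_T$ is as in (2). Thus $\mathcal C_0$ consists of single gates. Let $\mathcal C_{-1}$ consist of the affine functions. Every node of a network in $\mathcal C_k$ defines a network in $\mathcal C_k$.

For probability measures $\mu^\pm$ on a cube, write
$$
\lambda(h)=\int h\,d(\mu^+-\mu^-),\qquad\mu_p=p\mu^++(1-p)\mu^-.
$$
For a function of several blocks, each a copy of this cube, let $\mathbb E_p$ denote expectation with independent blocks of law $\mu_p$.

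The first lemma shows that a network which combines many blocks gives up one channel to accumulation.

**Lemma 3.** Let $k\ge0$, and suppose that $|\lambda(g)|\le\kappa\,m(g)$ for all $g\in\mathcal C_{k-1}$. Let $h\in\mathcal C_k$ have total mass at most one and mass at most $\zeta\le1$ in each block. Then
$$
|\mathbb E_ph-\mathbb E_{p'}h|\le\kappa|p-p'|+6\zeta^{1/9}.
$$

*Proof.* We apply Lemma 1 with $\gamma=\zeta^{1/3}$, using $\mu_p-\mu_{p'}=(p-p')(\mu^+-\mu^-)$.

Let $k=0$. If $m\le\gamma^2$, the oscillation of $h$ is already small enough. Otherwise the gate sees no block, so $t^*$ is a leaf. A leaf is affine, and the result follows.

Let $k\ge1$. Let $P_l$ be $m$ times the probability that the path visits a coordinate of $z_l$. A path that visits $z_l$ has also visited $z_{l+1},\dots,z_T$. So $P_l$ is nondecreasing, with $P_0=0$. Let $l_0$ be the last index with $P_{l_0}\le\gamma$.

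For a block $v$, call a coordinate $s$ of $z_l$ *inert* if
$$
m_s(v)\le\gamma^2m_s\quad\text{or}\quad l\le l_0.
$$
Every $z_l$ has an inert coordinate. Otherwise $l>l_0$, and the mass of $v$ in $h$ would be at least $\gamma^2P_l>\gamma^3=\zeta$.

Fix a node $t$ that sees $v$, and fix the other blocks. Replace every inert coordinate by the constant value that it takes when block $v$ is zero. At most $k-1$ coordinates of each $z_l$ remain. Hence $h_t$ becomes a network in $\mathcal C_{k-1}$ of mass at most $m_t(v)$.

Let $q_t(v)$ be the probability that a path from $t$, conditioned to end in $v$, meets an inert coordinate. By induction over the nodes, the replacement changes $h_t$ by at most $m_t(v)q_t(v)$. Therefore
$$
\beta_t(v)/m_t(v)\le\kappa|p-p'|+2q_t(v).
$$

Stop the path at its first coordinate with $m_s(v)\le\gamma^2m_s$. This shows that such coordinates contribute at most $\gamma^2/\nu_t(v)\le\gamma$ to $q_t(v)$. The coordinates with $l\le l_0$ contribute at most $P_{l_0}\le\gamma$ to $m\,\mathbb E\,q_{t^*}(v^*)$. Lemma 1 now gives the bound $\kappa|p-p'|+2\gamma^{1/3}+4\gamma$, which proves the lemma. ∎

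Call $f$ *$\varepsilon$-hard for $\mathcal C_k$* if there are $\mu^\pm$ such that
$$
\lambda(f)>0,\qquad|\lambda(h)|\le\varepsilon\lambda(f)\,m(h)\quad\text{for all }h\in\mathcal C_k.
$$

**Lemma 4.** Let $k\ge0$ and $\varepsilon>0$. Suppose that $f\in\mathcal W_j$ is $\varepsilon$-hard for $\mathcal C_{k-1}$. Then, in some dimension, there is $g\in\mathcal W_j$ such that $\sigma(g)$ is $32\varepsilon$-hard for $\mathcal C_k$.

*Proof.* Put $\kappa=\varepsilon\lambda(f)$, $n=\lceil1/\kappa\rceil$ and $\zeta_1=1$. For $i=1,\dots,n$, choose positive numbers successively so that
$$
\delta_i\le\min\{1/2,\kappa\zeta_i^2\},\qquad\zeta_{i+1}<\zeta_i,\qquad6\zeta_{i+1}^{1/9}\le\kappa\delta_i.
$$
On functions of $B$ blocks, define
$$
\lambda'(h)=\frac1n\sum_{i=1}^n\frac{\mathbb E_{1/2+\delta_i}h+\mathbb E_{1/2-\delta_i}h-2\mathbb E_{1/2}h}{\delta_i}. \tag{9}
$$
This is integration against a positive multiple of a difference of probability measures.

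Let $h\in\mathcal C_k$ have mass one. For a fixed $i$, call a block *large*, *medium* or *small* according as its mass lies in $(\zeta_i,1]$, $(\zeta_{i+1},\zeta_i]$ or $[0,\zeta_{i+1}]$. Let $a_i$ be the total mass of the medium blocks. Then $\sum_ia_i\le1$.

Take $p=1/2\pm\delta_i$ and change the law of the small blocks from $\mu_p$ to $\mu_{1/2}$. By Lemma 3, applied with the other blocks fixed, the expectation changes by at most $2\kappa\delta_i$. Doing the same for the medium blocks changes it by at most $\delta_ia_i$.

The resulting expectation is a polynomial in $p$, in which $p$ enters only through the large blocks. There are at most $1/\zeta_i$ of them, and $h$ has oscillation at most one. So the second derivative of this polynomial is at most $2/\zeta_i^2$ in absolute value on $[0,1]$, and its second difference is at most $2\kappa\delta_i$.

The $i$-th summand of (9) is therefore at most $6\kappa+2a_i$ in absolute value. Averaging over $i$ and using homogeneity, we obtain
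$$
|\lambda'(h)|\le8\kappa\,m(h)\qquad\text{for all }h\in\mathcal C_k,
$$
whatever the value of $B$.

Now take
$$
g=\frac12\Big(\frac1B\sum_{v=1}^Bf(x^v)-\int f\,d\mu_{1/2}\Big)\in\mathcal W_j.
$$
By the law of large numbers, $\mathbb E_p\sigma(g)\to\frac12\lambda(f)\sigma(p-\frac12)$ as $B\to\infty$. Thus $\lambda'(\sigma(g))\to\lambda(f)/2$. For large $B$ it exceeds $\lambda(f)/4$, which proves the lemma. ∎

*Completion of the proof.* The function $\sigma(x/2-1/4)$ is $\varepsilon$-hard for $\mathcal C_{-1}$ for every $\varepsilon$. To see this, take $\mu^+$ uniform on $\{0,1\}$ and $\mu^-$ concentrated at $1/2$. Applying Lemma 4 a total of $k$ times gives $g\in\mathcal W_k$ such that $f_0=\sigma(g)$ is $1/(4Q)$-hard for $\mathcal C_{k-1}$. Let $\lambda$ be the associated functional.

Choose $\zeta\in(0,1]$ with $6Q\zeta^{1/9}\le\lambda(f_0)/4$, and an integer $B\ge4/\zeta$. Put
$$
f=\frac1B\sum_{v=1}^Bf_0(x^v).
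$$
Then $f\in\mathcal W_{k+1}$, and $f\in\operatorname{conv}\mathcal F_k(1)$ by Proposition 2.

Let $h$ be a $k$-channel network of path norm at most $Q$. At most $1/\zeta$ blocks have mass greater than $Q\zeta$ in $h$. Fix these blocks, and change the law of the others from $\mu^-$ to $\mu^+$. The mean of $f$ increases by at least $3\lambda(f_0)/4$. By Lemma 3 applied to $h/Q$, the mean of $h$ changes by at most $\lambda(f_0)/2$. Hence $\|f-h\|\ge\lambda(f_0)/8$. This bound does not depend on $h$, so $f\notin\mathcal G_k(Q)$. ∎

## 4 Concluding remarks

The infinite-width and infinite-depth limits of ReLU networks are linked by an exact rule: a flow needs one channel for each hidden layer that it is to replace at a dimension-independent cost. The parameter-count simulations of wide networks by narrow ones therefore have no dimension-free analogue for the path norm, even with polynomial loss. Lemma 2 identifies the obstruction. However long a typical path is, the number of levels at which it meets a balanced combination of inputs is controlled by the memory of the network.

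Two questions are not answered here. First, the dimension in Theorem 6 is exponential in $L$, and the one in Theorem 5 is much larger. This is natural for estimates that depend at most logarithmically on $d$, but our lower bounds say nothing about a fixed $d$ with $k\to\infty$. Second, Corollary 7 is sharp in $k$, but we have not proved an upper bound that matches its dependence on $Q$.

## References

[1] D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. System Sci.* 38, 1989.

[2] A. R. Barron and J. M. Klusowski. Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090.

[3] M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.* 21, 1992.

[4] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*, Chapter 3. Oxford University Press, 2013.

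[5] W. E, C. Ma and L. Wu. The Barron space and the flow-induced function spaces for neural network models. arXiv:1906.08039.

[6] W. E and S. Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks. arXiv:2007.15623.

[7] N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018. arXiv:1712.06541.

[8] B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.

[9] R. Impagliazzo, R. Paturi and M. Saks. Size–depth tradeoffs for threshold circuits. *SIAM J. Comput.* 26, 1997.

[10] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning* 2, 1988.

[11] B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015. (Origin of the path norm.)

[12] J. Nakhleh and R. D. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546.

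[13] G. Ongie, R. Willett, D. Soudry and N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*, 2020.

[14] S. Parkinson, G. Ongie, R. Willett, O. Shamir and N. Srebro. Depth separation in norm-bounded infinite-width neural networks. arXiv:2402.08808.

[15] M. S. Paterson and C. E. Hewitt. Comparative schematology. *Project MAC Conference on Concurrent Systems and Parallel Computation*, 1970.

[16] I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.

[17] G. Vardi, G. Yehudai and O. Shamir. Width is less important than depth in ReLU neural networks. *COLT*, 2022.

[18] Depth separation for norm-constrained ReLU networks and a conjecture of Yang and Zhou. arXiv:2612.20642.
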